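\documentclass[reqno,11pt]{amsart}
\usepackage[T1]{fontenc}
\newcommand\R{\mathbf{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ho}{{\mathcal H}^1}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\e}{\mathbf{e}}
\newcommand{\dist}{\mathrm{dist}\,}
\newcommand{\dive}{\mathrm{div}}
\newcommand{\res}{\,\lfloor\,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[Stationary configurations with infinitely many loops]{Stationary configurations with infinitely many loops for the average distance functional}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct a bounded simply connected planar domain of class $C^\infty$ and, inside it, a set with infinitely many loops and branching points which is stationary for the length penalized average distance functional of the uniform measure. Thus the Euler equation does not force a finite topology, even for smooth data. The domain is not convex.
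\end{abstract}

\maketitle

\textbf{AMS Subject Classification:} 49Q10, 49K10 (primary); 49Q20 (secondary)

\textbf{Keywords:} average distance functional, stationary point, branching point

\section{Introduction}

Given $\lambda>0$ and a finite measure $\mu$ with compact support in the plane, the \emph{average distance functional} assigns to a compact connected set $\Sigma$ the cost
\begin{equation}\label{functional}
\F(\Sigma):=\int_{\R^2}\dist(z,\Sigma)\,d\mu(z)+\lambda\Ho(\Sigma).
\end{equation}
It was introduced, with a constraint on the length, by Buttazzo, Oudet, Stepanov (2002). Its minimizers are finite trees with only triple junctions (see Buttazzo, Stepanov, 2003, Lu, Slep\v cev, 2013, and, for the constrained problem in higher dimensions, O'Brien, Kobayashi, Kim, 2025, O'Brien, 2026). They may have corners (Slep\v cev, 2014), and even infinitely many (Lu, 2017).

Buttazzo, Mainini, Stepanov (2009) derived the Euler equation of~\eqref{functional} and called its solutions \emph{stationary}. Their main case is that of the uniform measure on an open set $\Omega\supset\Sigma$. There they found a stationary circle and a stationary curve with a corner. So stationary sets need not be trees, and it is natural to ask whether they are at least finite graphs, when $\Omega$ is smooth. For the length functional alone the corresponding statement is true: a stationary one-dimensional varifold with integer multiplicity is locally a finite network (Allard, Almgren, 1976).

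We show that for~\eqref{functional} the answer is negative. Theorem~\ref{main} provides a domain bounded by a single $C^\infty$ curve, and a stationary set in its interior with infinitely many loops and branching points. We know of no earlier stationary set of infinite topology for the uniform measure on an open set containing it, whatever the regularity of that open set. We also observe that the angles at the branching points must degenerate in any such example (Proposition~\ref{angles}). Our domain is not convex, and the question remains open for convex and for analytic domains.

The example consists of three nearly parallel curves which meet infinitely often. If the abscissa is read as time, they are three particles whose collisions accumulate. Such an accumulation is known for a particle bouncing under a force which vanishes to infinite order (Schatzman, 1978), and for convex billiards of class $C^2$ (Halpern, 1977). Here the force pulling the outer curves apart cannot tend to zero, because $\Sigma\subset\Omega$, and we want a $C^\infty$ boundary. We use instead a slow cycle between two shapes of loops, which reduces their size by a fixed factor at each turn. This resembles, with time reversed, exponential Fermi acceleration (Gelfreich, Rom-Kedar, Shah, Turaev, 2011). The cycle can be driven by summably small changes of $\Omega$, provided that the first moment of the mass along the normals equals the total tension $3\lambda$. For a single curve the analogous balance occurs in the tubular neighborhoods studied by Tilli (2010).

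\section{The Euler equation and the branching points}

Let $\Sigma\subset\R^2$ be compact, connected and of finite length. We write $z=(x,y)$ and $d(z):=\dist(z,\Sigma)$, and denote by $\pi^\Sigma$ the nearest point projection, which is defined almost everywhere. The \emph{cell} of $P\in\Sigma$ is the closed convex set $V(P):=\{z:|z-P|=d(z)\}$. For $\mu\ll\Ll^2$ the \emph{force} exerted by $\mu$ is the vector measure on $\Sigma$ given by
\[
F_\mu:=\pi^\Sigma_\#(\nabla d\;\mu),\qquad \nabla d(z)=\frac{z-\pi^\Sigma(z)}{|z-\pi^\Sigma(z)|}.
\]
We write $F_U$ when $\mu=\Ll^2\res U$. The curvature $H_\Sigma$ is defined by $\langle X,H_\Sigma\rangle=-\int_\Sigma\dive^\Sigma X\,d\Ho$. For an arc whose unit tangent $\tau$ has bounded variation, it is the measure $d\tau$ plus, at each endpoint, an atom equal to the unit tangent pointing into the arc. Following Buttazzo, Mainini, Stepanov (2009), we call $\Sigma$ stationary with respect to $\mu$ if
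\begin{equation}\label{euler}
\lambda H_\Sigma+F_\mu=0,
\end{equation}
and stationary with respect to an open set $\Omega\supset\Sigma$ if this holds for $\mu=\Ll^2\res\Omega$.

We first record the finiteness which does follow from~\eqref{euler}. It is a direct consequence of the inequality of Serre (2018):
\[
\int_{\R^2}\det\mathcal A\le C\Big(\int_{\R^2}|\dive\,\mathcal A|\Big)^2
\]
for every smooth compactly supported field $\mathcal A$ of positive semidefinite symmetric matrices. Serre (2021) uses inequalities of this kind to count collisions.

\begin{proposition}\label{angles}
Let $\Sigma$ be stationary with respect to $\mu\ll\Ll^2$. Let $Z_k$ be distinct points, from each of which two $C^1$ arcs of $\Sigma$ issue at an angle $\alpha_k$. Then $\sum_k\sin^2\alpha_k\le C(\mu(\R^2)/\lambda)^2$, with $C$ absolute. In particular $\Sigma$ has finitely many regular tripods.
\end{proposition}

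\begin{proof}
The measure $\mathcal A:=\tau\otimes\tau\,\Ho\res\Sigma$ has divergence $H_\Sigma$, whose mass is at most $\mu(\R^2)/\lambda$. Let $\mathcal A_\eps$ be its standard mollification. Suppose that $\sin\alpha_k\neq0$, and let $\tau',\tau''$ be the directions of the two arcs. On the disc $B_{\eps/2}(Z_k)$ we have $\eps\mathcal A_\eps\ge c(\tau'\otimes\tau'+\tau''\otimes\tau'')-o(1)$ as $\eps\to0$, with $c>0$ absolute. So the integral of $\det\mathcal A_\eps$ over this disc is at least $c'\sin^2\alpha_k-o(1)$. It remains to sum over finitely many $k$ and to apply Serre's inequality.
\end{proof}

The rest of the paper proves that the weights $\sin^2\alpha_k$ cannot be dropped.

\begin{theorem}\label{main}
For every $\lambda>0$ there are a bounded simply connected domain $\Omega\subset\R^2$ with $C^\infty$ boundary and a compact connected set $\Sigma\subset\Omega$, stationary with respect to $\Omega$, which has infinitely many branching points of order six and contains infinitely many disjoint closed loops. The set $\Sigma$ is the union of three Lipschitz graphs of finite total curvature.
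\end{theorem}

A dilation by $\sqrt\lambda$ multiplies all forces by $\lambda$. We therefore assume from now on that $\lambda=1$.

\section{Chains of loops}

We fix a small absolute constant $\rho>0$ and set $\delta:=\rho^2$, $T:=\delta^{-3}$. An integer $n_0$ will be chosen large, depending on $\rho$.

As a first approximation to $\Omega$ we take a thin rectangle $N$ together with two distant bands $\R\times S$, where
\begin{gather*}
S:=(2T,2T+t_*)\cup(3T,3T+t_*),\qquad M_k:=\int_St^k\,dt,\\
N:=(-1,1)\times(-B,A),\qquad A:=\delta,\quad B:=\delta+M_0 .
\end{gather*}
By continuity we can choose $t_*\in(0,T)$ so that $M_1+A^2/2+B^2/2=3$. This is the balance mentioned in the Introduction. Set
\[
w_1:=1-\frac{A^2}2,\quad w_0:=1,\quad w_{-1}:=1-\frac{B^2}2,\quad m:=\frac{M_0}\delta,\quad\gamma:=\frac{M_{-1}}{\delta^2}.
\]
Then $\sum_iw_i=M_1$ and $0<m,\gamma\le3\delta^2$.

The two shapes of loops come from the functions
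\[
E(r):=1+r+\frac{r^2}3,\qquad k(r^-,r^+):=\Big(1-\Big(\frac{r^+-r^-}{r^++r^-}\Big)^2\Big)\Big(r^-+r^++\frac32\Big),
\]
and from the identity
\begin{equation}\label{two}
\frac{k(r,r)}{E(r)}=\varphi:=\frac{48}{31}\qquad\text{for both }r=\frac34\text{ and }r=\frac18 .
\end{equation}
We divide the integers $j\ge j_0:=n_0^3$ into the \emph{blocks} $n^3\le j<(n+1)^3$. In the $n$-th block we put
\[
\eps_j:=n^{-2},\qquad
\eta_j:=\begin{cases}\eps_j,&j=n^3,\\ \eps_j^2,&j>n^3,\end{cases}\qquad
(r_j^*,b_j):=\begin{cases}(3/4,\ \delta),&n\text{ even},\\(1/8,-\delta),&n\text{ odd}.\end{cases}
\]
Note that $\eta_j\ge j^{-4/3}$ and $\sum_j\eta_j\le C/n_0$. Let $q_j:=(E(r_j^*)/E(r_{j+1}^*))^{1/2}$, so that $7/12\le q_j^2\le12/7$.

\begin{definition}\label{chain}
A chain is a family of numbers $v_j>0$, $r_j^\pm$, $\kappa_j$ and of functions $g_j^i\in L^\infty(-1,1)$, where $j\ge j_0$ and $i=-1,0,1$, such that
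\begin{itemize}
\item[(a)] the numbers $r_j^\pm-r_j^*$, $\log\big(v_{j+1}/(q_jv_j)\big)$ and $\kappa_j-(r_j^*+q_jr_{j+1}^*)/3$ lie in $[-\rho,\rho]$;
\item[(b)] $\|g_j^i\|_\infty\le2$ and $\|g_j^i-i\|_{L^1}\le\delta$;
\item[(c)] $\frac12e^{-n_0}\le v_{j_0}\le e^{-n_0}$, and $v_l\le2v_j\exp\big(-\delta(l^{1/3}-j^{1/3})/50\big)$ for $l\ge j$.
\end{itemize}
\end{definition}

We use $\log v_j$ as coordinates, give each $g^i_j$ the weak topology of $L^2$, and take the product topology. The chains then form a compact convex metrizable set $\mathcal C$. It is nonempty, since one may take $v_j=E(r_j^*)^{-1/2}\exp(-j^{1/3})$.

A chain determines a set $\Sigma$ as follows. Put
\[
x_j:=-2\sum_{l\ge j}v_l,\qquad c_j:=\sum_{l\ge j}\kappa_lv_l .
\]
Let $\ell$ be the continuous function with $\ell(0)=0$ and with slope $c_j$ on the $j$-th \emph{link} $[x_j,x_{j+1}]$. On this link write $x=x_j+(1+s)v_j$, $|s|\le1$. Let $G_j^i$ solve $-(G_j^i)''=g_j^i$, $G_j^i(\pm1)=0$, and set
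\begin{align*}
u_i(x)&:=\ell(x)+v_j^2G_j^i(s),\qquad i=-1,0,\\
u_1(x)&:=\ell(x)+v_j^2G_j^1(s)+v_j^2\min\{r_j^-(1+s),\,r_j^+(1-s)\}.
\end{align*}
Extend the $u_i$ as even functions, with $u_i(0)=0$. Then $\Sigma$ is the union of the three \emph{strands} $y=\delta u_i(x)$, $|x|\le|x_{j_0}|$. By symmetry we mostly discuss its left half.

By (b), $u_{-1}<u_0<u_1$ inside each link, and the three strands meet at the \emph{junctions} $J_j:=(x_j,\delta\ell(x_j))$. So $\Sigma$ has the topology required in Theorem~\ref{main}. Inside the $j$-th link the strands are $C^{1,1}$, except for a corner of the upper one at $s=(r_j^+-r_j^-)/(r_j^++r_j^-)$. We call this corner the \emph{peak} $P_j=(\xi_j,\delta u_1(\xi_j))$.

Throughout, $O(\cdot)$ involves absolute constants. The symbol $\Ot(v_j^k)$ denotes a quantity bounded by $Cj^Cv_j^k$, with $C$ depending only on $\rho$. By (c),
\begin{equation}\label{decay}
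v_j\le2\exp(-\delta j^{1/3}/50),
\end{equation}
so that each term $\Ot(v_j)$ below is smaller than $j^{-2}$ once $n_0$ is large. On the $j$-th link and on the adjacent ones, (c) also gives $x=\Ot(v_j)$, $u_i'=\Ot(v_j)$ and $u_i=\Ot(v_j^2)$. Up to errors $O(\delta v_j)$, on the $j$-th link we have
\begin{equation}\label{slopes}
u_{-1}'=c_j+v_js,\qquad u_0'=c_j,\qquad u_1'=c_j-v_js\pm v_jr_j^\mp,
\end{equation}
with the upper signs to the left of the peak. The $u_i'$ have bounded variation and tend to zero at the origin. Hence $H_\Sigma$ is a finite measure with no atom there.

Let $h$ be the piecewise affine interpolation of $u_1$ at the points $\xi_j$, and let $\sigma_j$ be its slope on $[\xi_j,\xi_{j+1}]$. Put
\[
L_j:=\xi_{j+1}-\xi_j,\qquad\bar x_j:=(\xi_j+\xi_{j+1})/2,\qquad\theta_j:=\sigma_{j-1}-\sigma_j .
\]
The perpendicular bisector of $\overline{P_jP_{j+1}}$ has, at height $t$, the abscissa
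\[
X_j(t):=\bar x_j-\delta\sigma_j\big(t-\delta h(\bar x_j)\big).
\]
We begin by showing that distant mass above the chain acts only on the peaks.

\begin{proposition}\label{far}
For every chain one has, up to errors $O(\rho v_j)$,
\begin{equation}\label{sigma}
L_j=v_j+v_{j+1},\quad\sigma_j=c_j-\frac{r_j^*v_j}3=c_{j+1}+\frac{r_{j+1}^*v_{j+1}}3,\quad\theta_j=\frac{2r_j^*v_j}3 .
\end{equation}
For $t\ge T$ the sequence $X_j(t)$ increases to $0$, and for $j>j_0$ the section of $V(P_j)$ at height $t$ is $[X_{j-1}(t),X_j(t)]$. The cell $V(P_{j_0})$ contains the points $(X_{j_0}(t),t)$, $t\ge T$, and all the rays from $P_{j_0}$ with direction $(-\delta\sigma,1)$, where $|\sigma-c_{j_0}|\le v_{j_0}/30$.
\end{proposition}

\begin{proof}
Write $v,v',r,r'$ for $v_j,v_{j+1},r_j^*,r_{j+1}^*$. Condition (a) gives the formula for $L_j$ and shows that the two expressions for $\sigma_j$ agree. Call the first one $\bar\sigma$. Up to errors $O(\rho v^2)$,
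\begin{align*}
\sigma_jL_j&=c_jv+c_{j+1}v'+v'^2(r'+\tfrac12)-v^2(r+\tfrac12)\\
&=\bar\sigma L_j+\tfrac13\big(v'^2k(r',r')-v^2k(r,r)\big).
\end{align*}
The last term is $O(\rho v^2)$ by~\eqref{two} and (a). This proves~\eqref{sigma}. In particular $h$ is concave, and
\begin{equation}\label{width}
Y_j(t):=X_j(t)-X_{j-1}(t)=\tfrac12(L_{j-1}+L_j)+\delta\theta_jt+\Ot(v_j^3)>0,
\end{equation}
where the error does not depend on $t$.

By~\eqref{slopes} and~\eqref{sigma}, $u_1'\le\sigma_j-v/20$ on $(\xi_j,x_{j+1})$ and $u_1'\ge\sigma_j+v'/20$ on $(x_{j+1},\xi_{j+1})$. Hence $h-u_i\ge c(x-\xi_j)(\xi_{j+1}-x)$ between the two peaks, with $c>0$ absolute. Let $z$ have height $t\ge T$. The squared distance from $z$ to $(x,\delta h(x))$ is a convex combination of $|z-P_j|^2$ and $|z-P_{j+1}|^2$, minus $(1+\delta^2\sigma_j^2)(x-\xi_j)(\xi_{j+1}-x)$. Lowering the point to a strand adds at least $2T\delta c(x-\xi_j)(\xi_{j+1}-x)$, and $T\delta c\ge1$. So no point of $\Sigma$ between two consecutive peaks is closer to $z$ than both of them.

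By~\eqref{slopes}, \eqref{sigma} and the concavity of $h$, the whole of $\Sigma$ lies below each line through $P_{j_0}$ with slope $\delta\sigma$, where $\sigma_{j_0}\le\sigma\le c_{j_0}+v_{j_0}/30$. This gives the assertion on the rays. Now let $z=(x,t)$ with $X_{j_0}(t)\le x<0$. Taking $\sigma=\sigma_{j_0}$, we see that no point of $\Sigma$ to the left of $P_{j_0}$ is closer to $z$ than $P_{j_0}$. By symmetry the right half of $\Sigma$ may be ignored too. Thus $d(z)=\inf_l|z-P_l|$, and the remaining assertions follow from~\eqref{width}.
\end{proof}

Next we describe the force exerted by the rectangle.

\begin{proposition}\label{near}
The measure $F_N$ has no atom at the origin or at $J_j$, $j>j_0$. On the $i$-th strand of the $j$-th link, outside the peak and the junctions, it is normal to the strand and has vertical component
\[
\delta\,(1+\delta^2u_i'^2)^{-3/2}\,\hat g_j^i(s)\,dx .
\]
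The functions $\hat g_j^i$ satisfy condition {\rm(b)} and depend continuously on the chain. Moreover, at the abscissas $\xi_j$ the one-sided outer normals to the upper and lower strands project to their feet as long as they stay in $N$.
\end{proposition}

\begin{proof}
The cell of the origin lies on the vertical axis. At $J_j$, $j>j_0$, the slope $u_1'$ jumps upwards and $u_{-1}'$ jumps downwards, so $V(J_j)=\{J_j\}$.

Let $x$ be inside the $j$-th link and let $p$ be a one-sided derivative of $u_1$ at $x$. The remainder $u_1(x')-u_1(x)-p(x'-x)$ is at most $(x'-x)^2$ if $x'$ is in the same link, because $u_1''\le2$ there. For arbitrary $x'$ it is $O(v_j|x'-x|+|x'-x|^2)$, because the slope varies by $O(v_l)$ over the $l$-th link and adjacent links have comparable lengths. Suppose that $x$ is at distance at least $C_1\delta^2v_j$ from the ends of its link, with $C_1$ a large absolute constant. Then the remainder is at most $(x'-x)^2/(4\delta^2)$ for all $x'$. It follows that the open disc of radius $2\delta$, tangent from above at $(x,\delta u_1(x))$ with slope $\delta p$, misses $\Sigma$. So the corresponding normal projects to its foot until it leaves $N$. The lower strand is treated in the same way.

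At a point where a strand is $C^1$, with upward normal $\nu$, the cell meets $N$ in a normal segment. Let $l^+$ and $l^-$ be its lengths above and below the strand. By the area formula, the force per unit length is
\[
\nu\Big(\int_0^{l^+}-\int_{-l^-}^0\Big)(1-t\varkappa)\,dt,
\]
where the curvature $\varkappa$ satisfies $|\varkappa|\le2\delta$. On a side facing a bounded component of $\R^2\setminus\Sigma$ the length is $\Ot(v_j^2)$. On an outer side it is at most $\delta(1+O(\delta^2))$, and we have just seen that it is of this form outside a set of values of $s$ of measure $O(\delta^2)$. Hence $\|\hat g_j^i\|_\infty\le1+O(\delta^2)$ and $\|\hat g_j^i-i\|_{L^1}=O(\delta^2)$, which gives (b).

If a sequence of chains converges, then by (c) the sets $\Sigma$ converge in the Hausdorff distance. So the projections converge almost everywhere and the measures $F_N$ converge weakly. On compact subarcs avoiding peaks and junctions the strands stay apart and converge in $C^1$. Together with the uniform bound, this gives the weak convergence of each $\hat g_j^i$.
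\end{proof}

The estimates above are too rough to be summed over infinitely many links. For that purpose we use the balance of forces and of moments. Set $W:=\sum_iw_iu_i$ and
\begin{gather*}
\Phi_1:=\tfrac12\sum_iw_iu_i'^2+u_1-(1+m)u_{-1},\\
\Phi_2:=W'-mx,\qquad\Phi_3:=xW'-W-\tfrac12mx^2 .
\end{gather*}

\begin{proposition}\label{balance}
Let $I=\{\xi_j\}$ or $I=(\xi_j,\xi_{j+1})$. Denote by $[\,\cdot\,]$ the increment across $I$, computed with one-sided limits. The restriction of $H_\Sigma+F_N$ to $I\times\R$ has the resultant
\[
\big(-\delta^2[\Phi_1]+\Ot(v_j^4),\ \delta[\Phi_2]+\Ot(v_j^3)\big),
\]
and its moment about the origin is $\delta[\Phi_3]+\Ot(v_j^4)$.
\end{proposition}

\begin{proof}
We compute up to the errors in the statement. The curvature of a strand $y=y(x)$ gives the resultant $[\tau]=([-y'^2/2],[y'])$ and the moment $[z\times\tau]=[xy'-y]$.

The bounded components of $\R^2\setminus\Sigma$ over the links meeting $I$ have area $O(v_j^3)$, and in them $\partial_xd=\Ot(v_j)$. Their contribution is therefore within the errors.

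Projection segments do not cross. By Proposition~\ref{near}, the part of $N$ acting from above is thus the region $R$ bounded by the upper strand over $I$, the two normals at its ends, and the line $y=A$. Such a normal has length $l=(A-y)\sqrt{1+y'^2}$ and ends at the abscissa $X=x-(A-y)y'$. We have $\pi^\Sigma(z)\times\nabla d=z\times\nabla d$, and $d=0$ on $\Sigma$. By the divergence theorem, the resultant and the moment due to $R$ are
\begin{align*}
\int_R\nabla d&=\Big[\frac{l^2}2\tau\Big]+\e_2\int d(X,A)\,dX,\\
\int_Rz\times\nabla d&=\Big[\frac{l^2}2z\times\tau-\frac{l^3}3\Big]+\int X\,d(X,A)\,dX .
\end{align*}
The integrals on the right are taken over the top side of $R$, where $d=A+\Ot(v_j^2)$. Expanding, we obtain respectively
\[
\Big(\Big[-Ay+\frac{A^2}4y'^2\Big],\ \Big[Ax-\frac{A^2}2y'\Big]\Big)\quad\text{and}\quad\Big[\frac A2x^2-\frac{A^2}2(xy'-y)\Big].
\]
For the part acting from below, replace $A$ by $B$ and $y$ by $-y$, and change the signs of the vertical component and of the moment. The sum of all the contributions is as stated, since $A=\delta$ and $B=\delta(1+m)$.
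\end{proof}

\section{An almost stationary chain}

We attach to each peak a height and an energy:
\begin{align*}
K_j&:=M_1u_1(\xi_j)-W(\xi_j),\\
Q_j&:=\tfrac12\sum_iw_i\big(u_i'(\xi_j+)-\sigma_j\big)^2+(1+m)(u_1-u_{-1})(\xi_j)-\tfrac18\gamma L_j^2 .
\end{align*}
In the next proof the ratio $K_j/Q_j$ is made to oscillate slowly around $\varphi$. It increases along links of the shape $r=3/4$ and decreases along links of the shape $r=1/8$. The energy lost in the first phase is only partly recovered in the second.

\begin{proposition}\label{fixed}
There is a chain for which $H_\Sigma+F_N$ is concentrated on $J_{j_0}$, the peaks and their mirror images, and for which
\begin{equation}\label{rec}
K_{j+1}=K_j-L_j\Pi_j,\qquad Q_{j+1}=Q_j+\theta_{j+1}\Pi_j,
\end{equation}
with some numbers $\Pi_j$ satisfying $\Pi_j-\Pi_{j-1}=O(\eta_jv_j)$.
\end{proposition}

\begin{proof}
We construct a continuous map of $\mathcal C$ into itself.

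\emph{Step 1: expansions.} The atom $H_\Sigma(\{J_{j+1}\})$ vanishes if and only if both numbers
\[
D_j:=\delta^{-1}H_\Sigma(\{J_{j+1}\})\cdot\e_2,\qquad D_j':=-\delta^{-2}H_\Sigma(\{J_{j+1}\})\cdot(1,\delta\sigma_j)
\]
vanish. Define continuous functions $\alpha_{j,1},\dots,\alpha_{j,4}$ on $\mathcal C$ by
\begin{equation}\label{alpha}
\begin{aligned}
K_j&=v_j^2\big(k(r_j^-,r_j^+)+\alpha_{j,1}\big),\\
Q_j&=v_j^2\big(E(r_j^+)+\alpha_{j,2}\big),\\
D_j'&=v_{j+1}^2E(r_{j+1}^-)-v_j^2\big(E(r_j^+)+\alpha_{j,3}\big),\\
D_j&=v_{j+1}r_{j+1}^-+v_j\big(r_j^+-3\kappa_j+\alpha_{j,4}\big).
\end{aligned}
\end{equation}
We claim that all of them are $O(\delta)$. For $\alpha_{j,1}$ this follows from the definition of the $u_i$. Up to $\Ot(v_j^3)$, the number $D_j$ is the jump of $\sum_iu_i'$ at $x_{j+1}$, so~\eqref{slopes} gives the claim for $\alpha_{j,4}$. Up to $\Ot(v_j^4)$, the number $D_j'$ is the jump of $\frac12\sum_i(u_i'-\sigma_j)^2$. Let $\bar p$ be the mean of the three slopes. By~\eqref{slopes},
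\[
\tfrac12\sum_i(u_i'-\bar p)^2+u_1-u_{-1}=v_j^2\big(E(r_j^\pm)+O(\delta)\big)
\]
on the $j$-th link, with $r_j^+$ to the right of the peak and $r_j^-$ to the left. On $(\xi_j,\xi_{j+1})$, replacing $\bar p$ by $\sigma_j$ adds $\frac32(\bar p-\sigma_j)^2$, which is $O(\rho^2v_j^2)=O(\delta v_j^2)$ by~\eqref{sigma}. This proves the claim for $\alpha_{j,2}$ and $\alpha_{j,3}$.

\emph{Step 2: the cycle.} Given a chain, put $l_j:=L_j/\sqrt{Q_j}$ and $\vartheta_j:=\theta_{j+1}/\sqrt{Q_j}$. By~\eqref{sigma} these numbers are positive and bounded, and $l_j\ge1.4$. Start from $\hat Q_{j_0}:=e^{-2n_0}$, $\hat K_{j_0}:=\varphi\hat Q_{j_0}$, and define
\begin{gather*}
\zeta_j:=\hat K_j/\hat Q_j-\varphi,\qquad\omega_j:=\eps_j(\zeta_j-b_j),\\
\hat K_{j+1}:=\hat K_j-l_j\omega_j\hat Q_j,\qquad\hat Q_{j+1}:=(1+\vartheta_j\omega_j)\hat Q_j .
\end{gather*}
Then
\[
\zeta_{j+1}-\zeta_j=-\frac{l_j+\vartheta_j(\varphi+\zeta_j)}{1+\vartheta_j\omega_j}\;\eps_j(\zeta_j-b_j).
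\]
By induction, $|\zeta_j|\le\delta$, the fraction lies between $1$ and an absolute constant, and $\zeta_j$ moves monotonically towards $b_j$ in each block. The sum of the $\eps_j$ over a block exceeds $3$, so the distance to $b_j$ is divided by at least $e^3$. Consequently $\zeta_j$ varies by at least $0.8\,\delta$ in every block.

Furthermore,
\[
\log\frac{\hat Q_{j+1}}{\hat Q_j}=-\beta_j(\zeta_{j+1}-\zeta_j)+O(\eps_j^2),\qquad\beta_j:=\frac{\vartheta_j}{l_j+\vartheta_j(\varphi+\zeta_j)} .
\]
If $j$ and $j+1$ lie in the same block, \eqref{sigma} gives $\beta_j=r_j^*/(3+\varphi r_j^*)+O(\rho)$. The main term is $31/172>0.18$ in even blocks, where $\zeta_j$ increases. It is $31/792<0.04$ in odd blocks, where $\zeta_j$ decreases. Therefore
\[
\log\frac{\hat Q_{j+1}}{\hat Q_j}+\frac{\zeta_{j+1}-\zeta_j}{10}\le-\frac{|\zeta_{j+1}-\zeta_j|}{20}+O(\eta_{j+1}).
\]
This also holds for the last index of a block, since then all the terms are $O(\eps_j)=O(\eta_{j+1})$. Summing, we get for $l\ge j$
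\begin{equation}\label{loss}
\log(\hat Q_l/\hat Q_j)\le-\delta(l^{1/3}-j^{1/3})/25+O(\delta)+O(1/n_0).
\end{equation}

\emph{Step 3: the new chain.} Keep the values $\alpha_{j,1},\dots,\alpha_{j,4}$ of the given chain, and solve successively for $j=j_0,j_0+1,\dots$ the system
\begin{align*}
\hat v_j^2\big(k(\hat r_j^-,\hat r_j^+)+\alpha_{j,1}\big)&=\hat K_j,\\
\hat v_j^2\big(E(\hat r_j^+)+\alpha_{j,2}\big)&=\hat Q_j,\\
\hat v_j^2E(\hat r_j^-)&=\hat v_{j-1}^2\big(E(\hat r_{j-1}^+)+\alpha_{j-1,3}\big).
\end{align*}
For $j=j_0$ the last right-hand side is replaced by $\hat Q_{j_0}$. For $j>j_0$ it equals $\hat Q_{j-1}(1+O(\delta))$ by the preceding system, so the errors do not accumulate. After division by $\hat Q_j$ the right-hand sides are $(\varphi,1,1)+O(\delta)$.

Let $r\in\{1/8,3/4\}$. By~\eqref{two}, the map
\[
(a,r^-,r^+)\mapsto a\big(k(r^-,r^+),E(r^+),E(r^-)\big)
\]
takes the value $(\varphi,1,1)$ at $(1/E(r),r,r)$. Its Jacobian there is
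\[
a^2E'(r)\big(\tfrac12-r-\tfrac23r^2\big)\ne0 .
\]
The implicit function theorem gives a locally unique solution, continuous in the data, with
\[
\hat r_j^\pm=r_j^*+O(\delta),\qquad\hat v_j^2=(1+O(\delta))\,\hat Q_j/E(r_j^*).
\]
Put $3\hat\kappa_j:=\hat r_j^++\hat r_{j+1}^-\hat v_{j+1}/\hat v_j+\alpha_{j,4}$, and take $\hat g_j^i$ from Proposition~\ref{near}. The new parameters satisfy (a) because $\delta=\rho^2$, and (b) by Proposition~\ref{near}. They satisfy (c) by~\eqref{loss}, because $\sqrt{12/7}<2$.

\emph{Step 4: conclusion.} The map just defined has a fixed point, by the Schauder--Tychonoff theorem. For this chain $u_i''=-\hat g_j^i$ outside peaks and junctions. So the vertical component of $H_\Sigma+F_N$ vanishes there. Both measures are normal to the strands, hence their sum vanishes as well. Comparison with~\eqref{alpha} gives $D_j=D_j'=0$, $K_j=\hat K_j$ and $Q_j=\hat Q_j$. Thus~\eqref{rec} holds with $\Pi_j:=\omega_j\sqrt{Q_j}=O(\eps_jv_j)$. If $j-1$ and $j$ lie in the same block, then $\omega_j-\omega_{j-1}=O(\eps_j^2)$ and $Q_j/Q_{j-1}=1+O(\eps_j)$. The estimate for $\Pi_j-\Pi_{j-1}$ follows in both cases.
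\end{proof}

From now on $\Sigma$ is the set given by Proposition~\ref{fixed}. We measure a force $F$ at $P_j$ by the norm
\[
\|F\|_j:=\frac{|F\cdot\e_2|}{v_j}+\frac{|F\cdot(1,\delta\sigma_j)|}{v_j^2}.
\]
In these norms the two bands balance the peaks up to a summable error.

\begin{proposition}\label{residual}
For $j>j_0$ the vector $R_j:=(H_\Sigma+F_N+F_{\R\times S})(\{P_j\})$ satisfies $\|R_j\|_j=O(\eta_j)$.
\end{proposition}

\begin{proof}
By Proposition~\ref{far}, the force of the bands on $P_j$ is
\[
\Big(\int_S\big(d(X_j(t),t)-d(X_{j-1}(t),t)\big)\,dt,\ \int_SY_j(t)\,dt+\Ot(v_j^3)\Big).
\]
For $t\in S$ we have $X_j(t)=\bar x_j-\delta\sigma_jt+\Ot(v_j^3)$ and
\[
d(X_j(t),t)=t-\delta h(\bar x_j)+\frac{\delta^2\sigma_j^2t}2+\frac{L_j^2}{8t}+\Ot(v_j^4).
\]
The measure $H_\Sigma+F_N$ vanishes over $(\xi_j,\xi_{j+1})$. By Proposition~\ref{balance}, across this interval
\begin{equation}\label{cons}
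[\Phi_1]=\Ot(v_j^4),\qquad[\Phi_2]=\Ot(v_j^3),\qquad[\Phi_3]=\Ot(v_j^4).
\end{equation}
Set
\begin{align*}
\mathcal E_j&:=\Phi_1(\xi_j+)+mh(\bar x_j)-\tfrac12M_1\sigma_j^2-\tfrac18\gamma L_j^2,\\
\mathcal P_j&:=\Phi_2(\xi_j+)+m\bar x_j-M_1\sigma_j .
\end{align*}
Applying Proposition~\ref{balance} to $\{\xi_j\}$, and~\eqref{cons} to $(\xi_{j-1},\xi_j)$, we find
\begin{equation}\label{R}
R_j=\big(-\delta^2(\mathcal E_j-\mathcal E_{j-1})+\Ot(v_j^4),\ \delta(\mathcal P_j-\mathcal P_{j-1})+\Ot(v_j^3)\big).
\end{equation}

Now $x\Phi_2-\Phi_3=W-mx^2/2$. Taking increments across $(\xi_j,\xi_{j+1})$ and using~\eqref{cons}, we get
\[
L_j\Phi_2(\xi_j+)=M_1\sigma_jL_j-(K_{j+1}-K_j)-m\bar x_jL_j+\Ot(v_j^4).
\]
By~\eqref{rec} this says that $\mathcal P_j=\Pi_j+\Ot(v_j^3)$. Hence $R_j\cdot\e_2=O(\eta_jv_j)$. Finally, $\sum_iw_i=M_1$ yields the exact identity $\mathcal E_j-\sigma_j\mathcal P_j=Q_j$. So~\eqref{R} and~\eqref{rec} give
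\[
R_j\cdot(1,\delta\sigma_j)=-\delta^2\big(Q_j-Q_{j-1}-\theta_j\mathcal P_{j-1}\big)+\Ot(v_j^4)=\Ot(v_j^4).\qedhere
\]
\end{proof}

\section{Construction of the domain}

To cancel $R_j$ we have to move the sides of the bands by about $\eta_j$, in a cell whose width is comparable to $v_j\ll\eta_j$. We do this with curves which are almost vertical. Let
\[
Z:=\{(x,t):t>T,\ |x|<|X_{j_0}(t)|\}.
\]
By Proposition~\ref{far}, mass placed in $Z$ acts only on the peaks $P_j$, $j>j_0$, and on their mirror images.

\begin{proposition}\label{walls}
There are four disjoint $C^\infty$ arcs crossing $Z$ from side to side with the following property. Let $U$ be the union of the parts of $Z$ between the first two arcs and between the last two. Then $H_\Sigma+F_{N\cup U}$ is concentrated on $J_{j_0}$, $P_{j_0}$ and their mirror images.
\end{proposition}

\begin{proof}
In this proof the constants may depend on $\rho$, but not on $j$ or $n_0$. Regard $(M_{-1},M_0,M_1)$ as a function of the four endpoints of $S$. All the $3\times3$ minors of its differential are nonzero multiples of Vandermonde determinants. So there is a smooth family
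\[
S(p)=(t_1(p),t_2(p))\cup(t_3(p),t_4(p)),\qquad|p|\le p_*,\quad S(0)=S,
\]
along which the three moments are constant and no derivative $t_k'$ vanishes. We take $p_*$ so small that the ranges of the $t_k$ are disjoint and lie above $T$.

Put $\Delta_j:=C_*\eta_j$ and $p_j:=\sum_{l>j}\Delta_l$, with $C_*$ to be chosen. For fixed $C_*$, the number $p_{j_0}$ tends to zero as $n_0\to\infty$. Fix a smooth nondecreasing $\chi:[0,1]\to[0,1]$ which equals $0$ near $0$, equals $1$ near $1$, and takes the values $1/3$ and $2/3$ on two intervals. Let $\psi_1,\psi_2$ be nonzero smooth functions with values in $[0,1]$, supported in these two intervals respectively. Set
\[
\chi_{j,1}:=\chi+a_{j,1}\psi_1+a_{j,2}\psi_2,\qquad\chi_{j,2}=\chi_{j,3}=\chi_{j,4}:=\chi,
\]
where $a_j=(a_{j,1},a_{j,2})$ is a parameter with $|a_j|\le1/4$. The left half of the $k$-th arc is given, for $p_j\le p\le p_{j-1}$, by
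\[
t=t_k(p),\qquad x=X_{j-1}(t)+\chi_{j,k}\Big(\frac{p_{j-1}-p}{\Delta_j}\Big)Y_j(t).
\]
The right half is obtained by the same construction in the mirror cells, with $t_k(-p)$ in place of $t_k(p)$ and with its own parameters.

Each arc is a graph of $x$ as a function of $t$. Near $p=p_j$ it coincides with the line $x=X_j(t)$, so it is smooth for $p\ne0$. On $[p_j,p_{j-1}]$ its derivative of any order $\nu\ge0$ is bounded by $C_\nu\Delta_j^{-\nu}\,\Ot(v_j)$. This tends to zero as $j\to\infty$, by~\eqref{decay} and since $\eta_j\ge j^{-4/3}$. So the arcs are $C^\infty$ at $p=0$ too, whatever the parameters are.

It remains to choose $a_j$; the right half is treated in the same way. In $V(P_j)\cap Z$ use the coordinates $(s,t)$, where $x=X_{j-1}(t)+sY_j(t)$ and $0\le s\le1$. Let
\[
f_j(s,t):=Y_j(t)\Big(\frac{x-\xi_j}t,\,1\Big).
\]
For bounded $t$ we have $\|Y_j\nabla d-f_j\|_j=\Ot(v_j^2)$. Up to an error of this size, the force of a region on $P_j$ is therefore the integral of $f_j\,ds\,dt$ over it.

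For fixed $s$, the function $f_j$ is a linear combination of $1/t$, $1$ and $t$. If $a_j=0$, almost every section $\{s=\mathrm{const}\}$ of $U$ is one of the sets $S(p)$. In this case $f_j$ has exactly the same integral over $U$ as over $\R\times S$. For general $a_j$ the integral changes by $\Delta_j\Psi_j(a_j)$, where
\[
\Psi_j(a_j):=\pm\sum_{i=1}^2\int_0^1|t_1'(p)|\int_{i/3}^{i/3+a_{j,i}\psi_i(r)}f_j(s,t_1(p))\,ds\,dr,\qquad p=p_{j-1}-r\Delta_j .
\]
Thus equilibrium at $P_j$ reads
\begin{equation}\label{last}
R_j+\Delta_j\Psi_j(a_j)+\mathrm{err}_j(a_j)=0,
\end{equation}
with $\mathrm{err}_j$ continuous and $\|\mathrm{err}_j\|_j=\Ot(v_j^2)\le\eta_j$.

In the two coordinates which define $\|\cdot\|_j$ we have
\[
f_j=\frac{Y_j(t)}{v_j}\Big(1,\ \frac{L_j/2-(1-s)Y_j(t)}{tv_j}+\Ot(v_j^2)\Big).
\]
By~\eqref{width}, on the relevant range of $t$ the ratio $Y_j/v_j$ is bounded, bounded away from zero and Lipschitz, uniformly in $j$. So the vectors $f_j(1/3,t_1(0))$ and $f_j(2/3,t_1(0))$ are uniformly linearly independent. When $p_{j_0}$ is small, it follows that $D\Psi_j(0)$ has a uniformly bounded inverse. The second derivatives of $\Psi_j$ are uniformly bounded as well. Hence $\Psi_j$ has a continuous right inverse on a ball $\{\|F\|_j\le c_*\}$, with values in $\{|a|\le1/4\}$, where $c_*>0$ depends only on $\rho$.

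By Proposition~\ref{residual} we can choose $C_*$ so that $\|R_j\|_j+\eta_j\le c_*\Delta_j$, and then take $n_0$ large. Brouwer's theorem, applied to $a\mapsto\Psi_j^{-1}\big(-(R_j+\mathrm{err}_j(a))/\Delta_j\big)$, solves~\eqref{last}.
\end{proof}

Only four points remain to be balanced, and their cells are unbounded.

\begin{proof}[Proof of Theorem~\ref{main}]
Let $P$ be one of these four points, and let
\[
G_P:=-(H_\Sigma+F_{N\cup U})(\{P\})
\]
be the missing force. We claim that $V(P)$ contains an open cone with vertex $P$ around the direction of $G_P$.

For $P=J_{j_0}$ we have $G_P=(-3,0)+O(\delta)$. The cell contains $P+\{x\le-|y|\}$, and in particular the left end of $N$. For $P=P_{j_0}$, by~\eqref{slopes}, the vector $-H_\Sigma(\{P\})$ has length comparable to $\delta v_{j_0}$ and direction $(-\delta\sigma,1)$ with $\sigma=c_{j_0}+O(\rho v_{j_0})$. The vector $F_N(\{P\})$ has length $O(\delta^3v_{j_0})$ and a direction of the same form with $\sigma=c_{j_0}+O(v_{j_0})$. So the direction of $G_P$ corresponds to $\sigma=c_{j_0}+O(\rho v_{j_0})$, and the claim follows from Proposition~\ref{far}.

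In each of the four cones we place a disc, centered on the ray from $P$ in the direction of $G_P$. If the center is far enough, the radius can be chosen so that the disc lies inside the cone, stays away from $N\cup U$, and exerts exactly the force $G_P$. On its boundary we select two small arcs which are seen from $P$ in different directions. Smooth normal displacements of these arcs change the force in two independent directions. By the inverse function theorem, they produce all forces in a neighborhood of $G_P$.

Now we connect the seven pieces, namely $N$, the two components of $U$ and the four discs, by six thin channels. Inside $V(J_{j_0})$ and its mirror image we join $N$ to the corresponding discs. The convex set $V(P_{j_0})$ crosses the upper side of $N$, and the left ends of both components of $U$ lie on its boundary. Inside it we join $N$ to the lower component, the lower component to the upper one, and the upper one to the disc. Inside the mirror image of $V(P_{j_0})$ we join the upper component to the last disc. Finally, still working in these four cells, we close up smoothly the ends of $N$ and of $U$ and round off the corners.

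The pieces are joined in the pattern of a tree, so we obtain a domain bounded by one $C^\infty$ curve. The added area can be made as small as we wish, and it acts only on the four points. The resulting errors are therefore removed by the displacements prepared above. The final domain $\Omega$ contains $N\supset\Sigma$ and satisfies $H_\Sigma+F_\Omega=0$.
\end{proof}

\begin{remark}
The loops accumulate at the origin, which is an interior point of $\Omega$. Near this point the density of $\mu$ is constant, and the tangent cone of $\Sigma$ there is a line with multiplicity three. The construction uses both the gaps between $N$ and the bands, and the four points where $\partial\Omega$ has a contact of infinite order with the vertical axis. This is why it gives neither a convex nor an analytic domain.
\end{remark}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
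\item \textsc{Allard, W.K., Almgren, F.J.} (1976) The structure of stationary one dimensional varifolds with positive density. \emph{Invent. Math.} 34.
\item \textsc{Buttazzo, G., Mainini, E., Stepanov, E.} (2009) Stationary configurations for the average distance functional and related problems. \emph{Control Cybernet.} 38; arXiv:1401.0394.
\item \textsc{Buttazzo, G., Oudet, E., Stepanov, E.} (2002) Optimal transportation problems with free Dirichlet regions. \emph{Progr. Nonlinear Differential Equations Appl.} 51, 41--65.
\item \textsc{Buttazzo, G., Stepanov, E.} (2003) Optimal transportation networks as free Dirichlet regions for the Monge--Kantorovich problem. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci.} (5) 2.
\item \textsc{Gelfreich, V., Rom-Kedar, V., Shah, K., Turaev, D.} (2011) Robust exponential acceleration in time-dependent billiards. \emph{Phys. Rev. Lett.} 106.
\item \textsc{Halpern, B.} (1977) Strange billiard tables. \emph{Trans. Amer. Math. Soc.} 232.
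\item \textsc{Lu, X.Y.} (2017) Example of minimizer of the average-distance problem with non closed set of corners. \emph{Rend. Sem. Mat. Univ. Padova} 137, 19--55.
\item \textsc{Lu, X.Y., Slep\v cev, D.} (2013) Properties of minimizers of average-distance problem via discrete approximation of measures. \emph{SIAM J. Math. Anal.} 45.
\item \textsc{O'Brien, L.D.} (2026) On the structure of optimal free Dirichlet regions in mass transportation problems. arXiv:2606.30826.
\item \textsc{O'Brien, L., Kobayashi, F., Kim, Y.-H.} (2025) Structure of average distance minimizers in general dimensions. arXiv:2503.23256.
\item \textsc{Schatzman, M.} (1978) A class of nonlinear differential equations of second order in time. \emph{Nonlinear Anal.} 2.
\item \textsc{Serre, D.} (2018) Divergence-free positive symmetric tensors and fluid dynamics. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 35, 1209--1234.
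\item \textsc{Serre, D.} (2021) Hard spheres dynamics: weak vs strong collisions. \emph{Arch. Ration. Mech. Anal.} 240.
\item \textsc{Slep\v cev, D.} (2014) Counterexample to regularity in average-distance problem. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 31, 169--184.
\item \textsc{Tilli, P.} (2010) Some explicit examples of minimizers for the irrigation problem. \emph{J. Convex Anal.} 17, 583--595.
\end{list}}

\end{document}
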